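# Serving Every Coalition with One Embedding: The Cost of Missing Clients in Multi-Head Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), $M$ clients hold different features of the same samples, and a server combines their embeddings through one head per client. When clients fail, withdraw or are deselected, the usual remedy is to retrain the local models. We ask how large fixed embeddings must be for a change of heads to replace retraining. We require risk within $\alpha$ of the best additive model of norm at most $B$ on the remaining clients, and write $\kappa=B^2/\alpha$.

For the squared loss with normalized labels and closed linear local classes, $2^{O(\sqrt{\kappa r})}$ coordinates per output withstand the loss of any $r$ clients, whatever $M$ and the feature dimensions are. For fixed $\kappa$, all $2^M$ coalitions can therefore be served with $2^{O(\sqrt M)}$ coordinates per output. For small $\alpha$ and $r\ge\kappa$, the exponent is optimal up to a constant factor. The lower bound also holds, in bits, for arbitrary encoders and servers.

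If clients drop out independently with probability $q\le1/2$, the optimal size for the squared loss is $M^{\Theta(q\kappa)}$, provided $\alpha$ is small, $q\kappa$ is large and $M\ge\kappa^2$. This upper bound extends to nonnegative smooth convex losses, including cross-entropy, with an extra logarithm in the exponent. The square-root law does not extend to all such losses. Our results concern a given data distribution and assume exact local solvers.

## I. Introduction

Vertical federated learning lets organizations that hold different attributes of the same individuals train one predictor. In the multi-head framework VIM of Xie et al. [1], client $k$ sends an embedding $h_k(x^k)\in\mathbb R^{d_f}$. The server predicts $\sum_k h_k(x^k)W_k\in\mathbb R^{d_c}$. Training the local models takes communication and consumes privacy budget, whereas the server can change its heads $W_k$ by itself.

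The set of clients often changes after training. A client may miss a deadline, ask to be forgotten, or be removed to save cost. The best local model of one client depends on who else is present, because part of its job is to cancel their errors. The client summarization experiments of [1] accordingly retrain the model on each selected subset. Yet their embeddings are wider than the prediction, so they could carry information meant for several coalitions. This raises the question:

> *How wide must the embeddings be for the heads alone to do the work of retraining?*

Storing one local model per pattern of at most $r$ missing clients takes $\sum_{j\le r}\binom{M-1}{j}$ models. Training on random sub-coalitions largely removes the dependence on $M$, but still costs exponentially in $r$. We show that, for the squared loss, the true cost is exponential in $\sqrt r$.

**Table I.** Worst-case embedding size, with $\kappa=B^2/\alpha$. Upper bounds are per output coordinate. Lower bounds need $\alpha$ below an absolute constant. $L_0$ bounds the risk of the zero predictor.

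| Missing clients | Loss | Upper bound | Lower bound |
|---|---|---|---|
| Any $r$ | Squared | $2^{O(\sqrt{\kappa r})}$ | $2^{\Omega(\sqrt{\kappa r})}$ if $r\ge\kappa$ |
| Independent, rate $q$ | Squared | $M^{O(1+q\kappa)}$ | $M^{\Omega(q\kappa)}$ if $q\le\frac12$, $q\kappa$ is large, $M\ge\kappa^2$ |
| Independent, rate $q$ | Smooth convex | $M^{O((1+q\kappa)\log(2\kappa L_0))}$ | As in the previous row |
| Any $r$ | Smooth convex | $O(L_0\alpha^{-1}(12\kappa)^r r\log (M+1))$ | $2^{\Omega(r)}$ for some loss, with $B^2=2$ and large $r$ |

Our main contributions are:

- We give a training method, *extrapolated backfitting*, for the squared loss. It yields embeddings of size $2^{O(\sqrt{\kappa r})}$ that tolerate any $r$ missing clients (Theorem 1).
- We show that, with an extra factor $\log M$ in size, the served predictor can be made independent of the missing clients' features.
- We prove a matching lower bound for $r\ge\kappa$ and small $\alpha$. It covers arbitrary local networks with linear heads, and finite messages with any server (Theorem 2).
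- We establish the other rows of Table I (Theorems 3 and 4). They separate random from adversarial dropout, and the squared loss from general smooth losses.

## II. Related Work

*a) VFL with changing clients.* Party-wise dropout [2] and representations shared across subsets of feature blocks [3] are practical responses to missing clients. Client valuation from stored embeddings [4] also seeks to avoid retraining. Recent lower bounds for feature-partitioned data concern privacy [5] or training communication [6] with a fixed set of participants. We know of no earlier bounds on the embedding size needed to match retraining over coalitions.

*b) Tools for the upper bounds.* Our runs are randomized backfitting [7], [8]. Sampling subsystems so that one avoids all faults is standard for fault-tolerant graphs [9], [10], and Theorem 4(B) applies that idea directly. Discarding components touched by deleted data is the principle of sharded unlearning [11]. The square root comes from Chebyshev polynomials, as in approximate inclusion–exclusion [12]. Sampling the terms of a polynomial with bounded coefficients follows [13]. For independent dropout we use biased Fourier analysis [14], in the spirit of polynomial methods for parametric equations [15].

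*c) Tools for the lower bounds.* Writing a target as a sum of vectors from the available subspaces is a span program [16]. Our hard instance routes a flow through the lattice of subsets, as Belovs's learning graphs do [17]. Its analysis is a van Trees argument [18], with a trace bound of the kind used in [19].

## III. VFL with Coalition-Dependent Heads

### A. Background

A sample is $(x^1,\dots,x^M,y)\sim P$, where $P$ may be a population or an empirical distribution. Let $\|\cdot\|$ be the norm of $L^2(P;\mathbb R^{d_c})$.

Client $k$ has a *local class* $V_k$, which is a closed linear subspace of functions of $x^k$. Examples are linear maps, the closed span of a family of networks, and all square-integrable functions. Let $P_k$ be the orthogonal projection onto $V_k$, that is, local least-squares regression.

The risk is $L(u)=\mathbb E\,\ell(u(x),y)$. By *squared loss* we mean $L(u)=\|y-u\|^2$ with $\|y\|\le1$. This includes one-hot labels. Throughout, $B\ge1$, $0<\alpha\le1$ and $\kappa=B^2/\alpha$, and $C$ denotes absolute constants.

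**Definition 1 (Retraining benchmark).** For a coalition $S\subseteq[M]$,
$$
\mathrm{OPT}(S)=\inf\Big\{L\Big(\sum_{k\in S}f_k\Big): f_k\in V_k,\ \sum_{k\in S}\|f_k\|^2\le B^2,\ \Big\|\sum_{k\in S}f_k\Big\|^2\le B^2\Big\}.
$$

The bound $B$ limits the magnitude of local predictions. It does not limit the complexity of local models.

**Definition 2 (Schemes).** A *scheme* consists of maps $h_k(x^k)$ that do not depend on $S$, and a predictor $\hat y_S$ computed from $(h_k)_{k\in S}$ for each $S$.

- In a *multi-head scheme of size $d_f$*, each $h_k$ is a square-integrable map into $\mathbb R^{d_f}$, and $\hat y_S=\sum_{k\in S}h_kW_k^S$.
- In a *digital scheme of size $w$*, each $h_k$ takes at most $2^w$ values, and $\hat y_S$ is arbitrary.

**Definition 3 (Resilience).** A scheme is *$r$-resilient* if $L(\hat y_S)\le\mathrm{OPT}(S)+\alpha$ whenever $|S|\ge M-r$. It is *resilient at rate $q$* if $\mathbb E_S L(\hat y_S)\le\mathbb E_S\mathrm{OPT}(S)+\alpha$, where each client is missing independently with probability $q\in(0,1)$.

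### B. Extrapolated Backfitting

Consider the squared loss and $1\le r\le M$. Set
$$
D=\lceil\sqrt{80\kappa r}\,\rceil,\qquad \Gamma=9^D,\qquad J=\lceil1024\,\Gamma^2/\alpha^2\rceil .
$$
With $T_D$ the Chebyshev polynomial, define coefficients $c_i$ by
$$
\omega(z)=\frac{z\,(1-T_D(z))}{D^2(1-z)}=\sum_{i=1}^Dc_iz^i. \tag{1}
$$
A *batch* consists of $J$ independent runs of steps (1)–(3).

**(1) *Server draws a schedule.*** Each client receives an independent rate-one Poisson clock on $[0,D/r]$. The residual starts at $v=y$, and each local fit starts at $g_k=0$.

**(2) *Clients fit the residual.*** When its clock rings, client $k$ computes $P_kv$. It adds this function to $g_k$, and the server subtracts it from $v$.

**(3) *Clients store snapshots.*** In run $j$, client $k$ appends $g_k^j(1/r),\dots,g_k^j(D/r)$ to its embedding.

**(4) *Server sets the heads.*** Suppose the set $R$ is missing. Let $A_i^j$ be the event that no client of $R$ has rung in run $j$ by time $i/r$. The head of client $k$ forms
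$$
\hat f_k^R=\frac1J\sum_{j=1}^J\sum_{i=1}^Dc_i\,e^{|R|i/r}\,\mathbf 1[A_i^j]\;g_k^j(i/r). \tag{2}
$$
This is zero for $k\in R$. If there are several batches, the server uses the one whose predictor $\sum_k\hat f_k^R$ has the smallest risk.

## IV. Guarantees for Any $r$ Missing Clients

We state the results here and defer the full proofs to the Appendix.

**Theorem 1.** *Consider the squared loss, any local classes, and $1\le r\le M$.*

**(A)** *There is an $r$-resilient multi-head scheme with $d_f\le d_c\,2^{C\sqrt{\kappa r}}$.*

**(B)** *Let $0<\delta<1$ and $G=\lceil r\log_2(M+1)+\log_2(1/\delta)\rceil$. Extrapolated backfitting with $G$ batches has $d_f\le d_c\,G\,2^{C\sqrt{\kappa r}}$ and is $r$-resilient with probability at least $1-\delta$. The predictor served to $S$ does not depend on the features of clients outside $S$.*

*Proof Sketch.* Let $K_S=\sum_{k\in S}P_k$. A run that avoids the missing clients until time $t$ has mean residual $e^{-tK_S}y$. Such runs occur with probability at least $e^{-rt}$. Plain backfitting needs time of order $\kappa$, which would cost $e^{O(\kappa r)}$ runs. The polynomial (1) extrapolates to the same accuracy from times $O(\sqrt{\kappa/r})$. A branching argument removes the dependence on $M$. ∎

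*Remark.* Part (B) gives exact removal of up to $r$ clients with no further training. Every snapshot that a withdrawn client influenced has weight zero in (2) and can be deleted.

**Theorem 2.** *Let $\alpha\le1/2000$ and $\kappa\le r\le M$. There is a jointly Gaussian instance with squared loss, $d_c=1$ and linear local classes on which every $r$-resilient scheme, multi-head or digital, has size greater than $2^{\sqrt{\kappa r}/150}$.*

*Proof Sketch.* We place independent Gaussians on the subsets of $[2s]$ of size at most $s$, with the label at the empty set. Group $i$ of clients sees the differences along edges in direction $i$. A set $A$ of $s$ groups can express the label as a telescoping sum ending at the node $A$. Spreading this sum over all monotone paths keeps its norm small even when $s$ has order $\sqrt{\kappa r}$. The clients who observe the end nodes must then report on node $A$, without knowing which of the $\binom{2s}{s}$ nodes it is. ∎

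*Remark.* Taking $r=M$ shows that serving all coalitions costs $2^{\Theta(\sqrt{\kappa M})}$ for the squared loss, when $M\ge\kappa$ and $\alpha\le1/2000$.

## V. Independent Dropout and General Losses

**Theorem 3.** *Consider the squared loss.*

**(A)** *Every instance has a multi-head scheme that is resilient at rate $q$, with $d_f\le d_c\,M^{2\lceil40q\kappa\rceil}$.*

**(B)** *Let $\alpha\le1/2000$, $q\le1/2$, $q\kappa\ge4\cdot10^5$ and $M\ge\kappa^2$. There is a Gaussian instance with $d_c=1$ on which every multi-head or digital scheme that is resilient at rate $q$ has size greater than $M^{q\kappa/16000}$.*

*Proof Sketch.* As a function of the coalition, the ridge solution has small total influence. Each client embeds the low-degree Fourier coefficients of its own local model. The lower bound uses the lattice of Theorem 2 on a larger ground set. ∎

**Assumption 1.** The loss $\ell(\cdot,y)$ is nonnegative and convex, and its gradient is $2$-Lipschitz. Also $L(0)\le L_0$ for some $L_0\ge1$.

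Softmax cross-entropy satisfies this with $L_0=\max\{1,\log d_c\}$.

**Theorem 4.** *Consider losses satisfying Assumption 1.*

**(A)** *Every instance has a multi-head scheme that is resilient at rate $q$, with $d_f\le d_c\,M^{C(1+q\kappa)\log(2\kappa L_0)}$.*

**(B)** *For $r\ge1$, every instance has an $r$-resilient multi-head scheme with $d_f\le Cd_cL_0\alpha^{-1}(12\kappa)^r\,r\log(M+1)$.*

**(C)** *Let $B^2=2$, $\alpha\le10^{-3}$ and $r\ge10^4$. There are a loss and an instance, with $L_0=2$ and $M=d_c=2r+1$, on which every $r$-resilient multi-head or digital scheme has size at least $e^{r/8}/4$.*

*Proof Sketch.* Deleting a further random fraction $1/(12\kappa)$ of the clients costs little risk. Averaging over these deletions damps high Fourier degrees, which gives (A). Sampling them gives (B). In (C), the loss decodes the coalition from an error-correcting code. ∎

## VI. Conclusions

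For the squared loss, and in the parameter ranges above, we have determined up to constants in the exponent how large embeddings must be for heads to replace retraining. The size is $2^{\Theta(\sqrt{\kappa r})}$ against any $r$ missing clients and $M^{\Theta(q\kappa)}$ against independent dropout. Whether cross-entropy obeys the square-root law remains open. By Theorem 4(C), a proof would need more than smoothness and convexity.

## Appendix

The Appendix has five parts:

- Appendix A proves Theorem 1.
- Appendix B constructs the lattice instance and proves Theorem 2.
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 4.
- Appendix E discusses limitations.

### A. Guarantees for Extrapolated Backfitting

#### 1) Supporting lemmas

Let $\lambda=20r/D^2$, so that $\lambda B^2\le\alpha/4$. Note that $D\ge9$.

**Lemma 1.** *We have $\omega(1)=1$ and $\sum_i|c_i|e^i\le\Gamma$. Moreover, $\omega(e^{-t/r})^2\le\lambda/(\lambda+t)$ for all $t\ge0$.*

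*Proof.* Write $\omega(z)=zQ(z)$, and let $z=\cos\psi$ with $0\le\psi\le\pi/2$. Then
$$
Q(z)=\frac1{D^2}\Big|\sum_{a=0}^{D-1}e^{\mathrm ia\psi}\Big|^2=\frac1{D^2}\sum_{a,b=0}^{D-1}\cos((a-b)\psi)\in[0,1],
$$
and $Q(1)=1$. Put $x=D^2(1-z)$. We claim that $Q\le1/(1+x/20)$.

Suppose $D\psi\le\pi$. Use $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, and $\psi^2\ge2(1-z)$. This gives
$$
1-Q\ge\frac{2\psi^2}{\pi^2}\cdot\frac{D^2-1}{6}\ge\frac{x}{20}.
$$
Suppose instead $D\psi>\pi$. Then $1-\cos\psi\ge4\psi^2/\pi^2$ gives $x>4$, so $Q\le2/x\le1/(1+x/4)$. The claim holds in both cases.

Since $0\le\omega\le1$ on $[0,1]$, it follows that for $\sigma=t/r$,
$$
\omega(e^{-\sigma})^2\le\frac1{e^\sigma+(D^2/20)(e^\sigma-1)}\le\frac1{1+D^2\sigma/20}=\frac\lambda{\lambda+t}.
$$

By the Chebyshev recurrence, the absolute coefficients of $T_D$ sum to at most $3^D$. The $D$ coefficients of $(1-T_D)/(1-z)$ are partial sums of those of $1-T_D$. Hence $\sum_i|c_i|\le(1+3^D)/D\le3^D$, and $\sum_i|c_i|e^i\le(3e)^D\le\Gamma$. ∎

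**Lemma 2.** *The function $b_S=\omega(e^{-K_S/r})y$ satisfies $\|b_S\|\le1$ and $\|b_S\|^2\le\mathrm{OPT}(S)+\alpha/4$.*

*Proof.* Let $u=\lambda(\lambda I+K_S)^{-1}y$. Lemma 1 and the spectral theorem give $\|b_S\|^2\le\langle y,u\rangle\le1$. Since $y=u+K_Su/\lambda$,
$$
\langle y,u\rangle=\|u\|^2+\lambda^{-1}\sum_{k\in S}\|P_ku\|^2 .
$$
For any $f_k\in V_k$, $k\in S$, Cauchy–Schwarz now gives
$$
\langle y,u\rangle=\Big\langle y-\sum_kf_k,u\Big\rangle+\sum_k\langle f_k,P_ku\rangle\le\Big(\Big\|y-\sum_kf_k\Big\|^2+\lambda\sum_k\|f_k\|^2\Big)^{1/2}\langle y,u\rangle^{1/2}.
$$
Thus $\langle y,u\rangle\le\mathrm{OPT}(S)+\lambda B^2$. ∎

**Lemma 3.** *In one run, $\|v(t)\|\le1$ and $\mathbb E\sum_k\|g_k(t)\|^2\le2t+2$. Given that only clients of $S$ ring by time $t$, the mean of $v(t)$ is $e^{-tK_S}y$.*

*Proof.* A ring of client $k$ decreases $\|v\|^2$ by $\|P_kv\|^2$. This proves the first claim. Since the clocks have rate one, it also gives
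$$
\mathbb E\int_0^t\sum_k\|P_kv(s)\|^2\,ds\le1.
$$
Let $N_k$ count the rings of client $k$. Then
$$
g_k(t)=\int_0^tP_kv(s)\,ds+\int_0^tP_kv(s^-)\,d(N_k(s)-s).
$$
After summing over $k$, the first term has second moment at most $t$, by Cauchy–Schwarz. The second has second moment at most $1$, by the isometry for compensated Poisson integrals. This proves the second claim.

Under the conditioning, the number of rings is Poisson with mean $|S|t$, and their owners are independent and uniform in $S$. The mean residual is therefore
$$
\sum_{n\ge0}e^{-|S|t}\frac{t^n}{n!}(|S|I-K_S)^ny=e^{-tK_S}y. \qquad∎
$$

Let $|R|\le r$ and $S=[M]\setminus R$. Call a batch *good for $R$* if
$$
\Big\|y-\sum_k\hat f_k^R-b_S\Big\|\le\frac\alpha8\qquad\text{and}\qquad\sum_k\|\hat f_k^R\|^2\le16D\Gamma^2. \tag{3}
$$

**Lemma 4.** *A batch is good for a given $R$ with probability at least $1/2$. In that case, every function within distance $\alpha/8$ of $\sum_k\hat f_k^R$ has risk at most $\mathrm{OPT}(S)+\alpha$.*

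*Proof.* We have $\Pr(A_i^j)=e^{-|R|i/r}$, $\sum_kg_k=y-v$ and $\sum_ic_i=1$. By Lemma 3, $\sum_k\hat f_k^R$ is an average of $J$ independent terms, each with mean $y-b_S$ and norm at most $2\Gamma$. By Chebyshev's inequality, the first condition in (3) fails with probability at most $256\Gamma^2/(J\alpha^2)\le1/4$.

Minkowski's inequality and Lemma 3 give $\mathbb E\sum_k\|\hat f_k^R\|^2\le(2D+2)\Gamma^2\le4D\Gamma^2$. So the second condition fails with probability at most $1/4$.

Finally, Lemma 2 gives $(\|b_S\|+\alpha/4)^2\le\mathrm{OPT}(S)+\alpha/4+\alpha/2+\alpha/16$. ∎

#### 2) Proof of Theorem 1

A batch adds $JD$ functions to each embedding. Since $r\le D^2$ and $1/\alpha\le\kappa\le D^2$, we have $JD=2^{O(D)}$.

*Part (B).* There are at most $(M+1)^r$ sets $R$. By Lemma 4 and a union bound, all of them have a good batch with probability at least $1-\delta$. The nonzero terms of (2) are determined by the clocks, by $y$, and by the operators $P_k$ with $k\in S$. The same is true of the choice among batches.

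*Part (A).* We build families $\mathcal R_0,\dots,\mathcal R_r$, starting from $\mathcal R_0=\{\emptyset\}$.

Given a nonempty $\mathcal R_i$, Lemma 4 and a union bound provide $\lfloor\log_2|\mathcal R_i|\rfloor+1$ batches among which every $R\in\mathcal R_i$ has a good one. Fix these batches, and fix a good one for each $R$.

Call $k$ *heavy for $R$* if $\|\hat f_k^R\|>\alpha/(8r)$. By (3), at most $Z=1024r^2D\Gamma^2/\alpha^2$ clients are heavy for $R$, and none belongs to $R$. For $i<r$, put
$$
\mathcal R_{i+1}=\{R\cup\{k\}:R\in\mathcal R_i,\ k\text{ heavy for }R\}.
$$
Then $|\mathcal R_i|\le Z^i$. The embeddings consist of all the chosen batches, so each contains at most $(r+1)(r\log_2Z+1)JD=2^{O(D)}$ functions.

Now let $R$ be any set of at most $r$ missing clients. Start from $R'=\emptyset$. While $R$ contains a client that is heavy for $R'$, add that client to $R'$. The process stops at some $R'\subseteq R$ in one of the families.

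Use the predictor of $R'$ with the terms from $R\setminus R'$ omitted. The omitted terms have total norm at most $\alpha/8$. By Lemma 4, the risk is at most
$$
\mathrm{OPT}([M]\setminus R')+\alpha\le\mathrm{OPT}([M]\setminus R)+\alpha. \qquad∎
$$

### B. Lower Bound for Any $r$ Missing Clients

#### 1) The lattice instance

Let $\alpha\le1/2000$, $\theta=100\alpha$ and $\eta=1/100$. Take integers $m,N\ge s\ge2$ and $n\ge1$ with $s/n\le\kappa/2000$. Define
$$
\tau_0=\tau_s=\theta,\qquad \tau_j=\theta\sqrt{s\min(j,s-j)}\quad(0<j<s),\qquad \sigma_j^2=\tau_j\binom Nj .
$$
Since $\sum_{0<j<s}\min(j,s-j)^{-1/2}\le3\sqrt s$, we have
$$
\sum_{j=0}^s\frac1{\tau_j}\le\frac5\theta,\qquad \sum_{j=0}^{s-1}\Big(\frac{\tau_j}{s-j}+\frac{\tau_{j+1}}{j+1}\Big)\le8\theta s. \tag{4}
$$

For $T\subseteq[m]$ with $|T|\le s$, let $\xi_T\sim\mathcal N(0,\sigma_{|T|}^2)$. For $|T|=s$, let $\nu_T\sim\mathcal N(0,\eta\sigma_s^2)$. All these variables are independent. The label is $y=\xi_\emptyset$. There are two kinds of clients.

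- For each $i\in[m]$, *group $i$* has $n$ clients. Each holds $(\xi_T-\xi_{T\cup\{i\}}:i\notin T,\ |T|<s)$.
- Ten *terminals* each hold $(\xi_T+\nu_T:|T|=s)$.

Local classes consist of linear functions.

For $A\subseteq[m]$ with $a=|A|\ge s$, put $\rho_j=\binom aj/\binom Nj$. Call $A$ *balanced* if $\rho_j\in[1/2,2]$ for all $j\le s$. An *$A$-coalition* consists of the groups in $A$ and some of the terminals.

**Lemma 5.** *If $A$ is balanced, every $A$-coalition that contains a terminal has $\mathrm{OPT}\le\theta/50$.*

*Proof.* Let $\bar\xi_j$ be the average of $\xi_T$ over the $j$-subsets of $A$, and define $\bar\nu$ likewise at level $s$.

There are $E_j=\binom aj(a-j)=\binom a{j+1}(j+1)$ edges $(T,T\cup\{i\})$ inside $A$ with $|T|=j$. The average of their differences is $\bar\xi_j-\bar\xi_{j+1}$. For $i\in A$, let
$$
F_i=\sum_{j=0}^{s-1}\frac1{E_j}\sum_{T\subseteq A\setminus\{i\},\,|T|=j}(\xi_T-\xi_{T\cup\{i\}}).
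$$
Then $\sum_{i\in A}F_i=y-\bar\xi_s$. Edges in direction $i$ share no endpoints, so the terms of $F_i$ are independent. By (4),
$$
\sum_{i\in A}\|F_i\|^2=\sum_{j=0}^{s-1}\Big(\frac{\tau_j}{\rho_j(a-j)}+\frac{\tau_{j+1}}{\rho_{j+1}(j+1)}\Big)\le16\theta s.
$$

Let each member of group $i$ output $F_i/n$, and let one terminal output $\bar\xi_s+\bar\nu$. The squared norms sum to at most $16\theta s/n+4\theta\le B^2$. The prediction is $y+\bar\nu$. Its squared norm is at most $2\theta\le B^2$, and its risk is $\eta\theta/\rho_s\le\theta/50$. ∎

Let $\mathbf 1_A\in\mathbb R^{\binom{[m]}s}$ be the indicator of the $s$-subsets of $A$.

**Lemma 6.** *For every multi-head or digital scheme of size $w$, there is a matrix $0\preceq\Phi\preceq I$ with $\operatorname{tr}\Phi\le20w$ and the following property. If $A$ is balanced and*
$$
X_A:=\mathbf 1_A^\top\Phi\mathbf 1_A\Big/\binom Ns\le\frac1{100},
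$$
*then the scheme has risk at least $\theta/11$ on every $A$-coalition.*

*Proof.* For a multi-head scheme, first project each embedding coordinate onto the linear span of all the Gaussian variables. The projection of a function of $x^k$ is a linear function of $x^k$. Since $y$ lies in this span, no risk increases. We may therefore assume that multi-head embeddings are linear.

Let $\mu$ collect the messages of all ten terminals. Put
$$
z=\nu/\sqrt{\eta\sigma_s^2},\qquad \bar z=\mathbb E[z\mid\xi,\mu],\qquad \Phi=\mathbb E\,\bar z\bar z^\top\preceq I.
$$
For linear embeddings, $\bar z$ is an orthogonal projection of $z$ of rank at most $10w$. For a digital scheme, recall that a law with mean $\bar z$ has relative entropy at least $|\bar z|^2/2$ from the standard Gaussian. Hence $\operatorname{tr}\Phi\le2I(z;\mu\mid\xi)\le20w$.

Define
$$
G=\sum_{T\subseteq A,\,|T|\le s}\frac{\xi_T}{\sigma_{|T|}^2},\qquad H=\sum_{T\subseteq A,\,|T|=s}\frac{\nu_T}{\eta\sigma_s^2}.
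$$
For $i\in A$, the sets $T$ and $T\cup\{i\}$ are either both inside $A$ or both not. So $G-H$ is uncorrelated with every feature of group $i$. It is also uncorrelated with every $\xi_T+\nu_T$. Being jointly Gaussian with these features, it is independent of them.

Since $\mathbb E[y(G-H)]=1$, any predictor $\hat y$ of finite risk on an $A$-coalition satisfies
$$
\mathbb E[(y-\hat y)(G-H)]=1.
$$
The error $y-\hat y$ is a function of $(\xi,\mu)$. We may therefore replace $H$ by $\bar H=\mathbb E[H\mid\xi,\mu]$. Now
$$
\mathbb E[G\bar H]=0,\qquad \mathbb EG^2=\sum_j\frac{\rho_j}{\tau_j}\le\frac{10}\theta,\qquad \mathbb E\bar H^2=\frac{X_A}{\eta\theta}.
$$
Cauchy–Schwarz gives $\|y-\hat y\|^2\ge\theta/(10+100X_A)$. ∎

#### 2) Proof of Theorem 2

Put $\kappa_0=\kappa/2000\ge1$, and choose
$$
s=\lfloor\sqrt{\kappa_0r}/3\rfloor,\qquad n=\lceil s/\kappa_0\rceil,\qquad m=2s,\qquad N=s.
$$
Since $r\ge\kappa\ge2000$, we have $s\ge14$ and $s\ge\sqrt{\kappa r}/150$. The number of clients is
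$$
2sn+10\le2s^2/\kappa_0+2s+10\le r.
$$
Add clients with zero features to reach $M$.

Every $A$ with $|A|=s$ is balanced. Deleting the groups outside $A$ removes at most $r$ clients. For these sets $A$, the vector $\mathbf 1_A$ is a coordinate vector, so the average of $X_A$ is $\operatorname{tr}\Phi/\binom{2s}s$.

Suppose the size is at most $2^s$. For $s\ge14$ we have $\binom{2s}s\ge2000\cdot2^s$, so some $A$ has $X_A\le1/100$. By Lemmas 5 and 6, the excess risk on that coalition is at least $\theta/11-\theta/50>\alpha$. ∎

### C. Independent Dropout

#### 1) Fourier expansion that respects absence

Let $p=1-q$, $b_k=\mathbf 1[k\in S]$, $\chi_k=(b_k-p)/\sqrt{pq}$ and $\chi_U=\prod_{k\in U}\chi_k$. The $\chi_U$ form an orthonormal basis [14]. Any function $f$ of $S$ with values in a Hilbert space has an expansion $f^S=\sum_U\hat f(U)\chi_U$, and
$$
\sum_{U\ni k}\|\hat f(U)\|^2=pq\,\mathbb E\|f^{S\cup\{k\}}-f^{S\setminus\{k\}}\|^2. \tag{5}
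$$

Suppose that $f_k^S\in V_k$ vanishes whenever $k\notin S$. Then $\hat f_k(U\cup\{k\})=\sqrt{q/p}\,\hat f_k(U)$ for $U\not\ni k$. For any cutoff function $\varphi$, define
$$
\tilde f_k^S=\sum_U\varphi(|U\setminus\{k\}|)\hat f_k(U)\chi_U=\frac{b_k}p\sum_{U\not\ni k}\varphi(|U|)\hat f_k(U)\chi_U. \tag{6}
$$
This also vanishes when $k\notin S$. If $\varphi(j)=0$ for $j>D$, then (6) is a multi-head scheme. Client $k$ embeds the at most $M^D$ functions $\hat f_k(U)$ with $U\not\ni k$ and $|U|\le D$.

#### 2) Proof of Theorem 3(A)

Let $\lambda=1/\kappa\le1$. Let $f^S$ minimize
$$
F(f)=\Big\|y-\sum_kf_k\Big\|^2+\lambda\sum_k\|f_k\|^2
$$
over tuples supported on $S$. Then $F(f^S)\le\mathrm{OPT}(S)+\alpha$. Write
$$
\|h\|_*^2=\Big\|\sum_kh_k\Big\|^2+\lambda\sum_k\|h_k\|^2,\qquad \beta=\mathbb E\sum_k\|f_k^S\|^2 .
$$
Every tuple $h$ supported on $S$ satisfies $F(h)=F(f^S)+\|h-f^S\|_*^2$.

For $k\in S$, compare $f^{S\setminus\{k\}}$ with the tuple obtained from $f^S$ by zeroing its $k$-th entry. This gives $\|f^{S\setminus\{k\}}-f^S\|_*^2\le2\|f_k^S\|^2$. By (5),
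$$
\sum_U|U|\,\|\hat f(U)\|_*^2\le2q\beta,\qquad \sum_k\sum_{U\ni k}\|\hat f_k(U)\|^2=q\beta. \tag{7}
$$

Take $D=\lceil40q\kappa\rceil$. Let $\varphi$ equal $1$ on $[0,D]$, decrease linearly to $0$ at $2D$, and vanish afterwards. Then $\tilde f-f=\Delta+\Delta'$, where
$$
\Delta=\sum_U(\varphi(|U|)-1)\hat f(U)\chi_U,\qquad \Delta'_k=\sum_{U\ni k}\big(\varphi(|U|-1)-\varphi(|U|)\big)\hat f_k(U)\chi_U .
$$
The first bound in (7) gives $\mathbb E\|\Delta\|_*^2\le2q\beta/D$.

The multipliers in $\Delta'$ are at most $1/D$, and they vanish unless $|U|\le2D$. Cauchy–Schwarz over $k\in U$, with the second identity in (7), gives
$$
\mathbb E\|\Delta'\|_*^2\le(2D+1)q\beta/D^2\le3q\beta/D.
$$
Thus $\zeta:=\mathbb E\|\tilde f-f\|_*^2\le10q\beta/D\le\lambda\beta/4$.

Also $\lambda\,\mathbb E\sum_k\|\tilde f_k\|^2\ge\lambda\beta/2-\zeta$. Therefore
$$
\mathbb E\Big\|y-\sum_k\tilde f_k\Big\|^2=\mathbb EF(\tilde f)-\lambda\,\mathbb E\sum_k\|\tilde f_k\|^2\le\mathbb EF(f^S)+2\zeta-\frac{\lambda\beta}2\le\mathbb E\,\mathrm{OPT}(S)+\alpha. \qquad∎
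$$

#### 3) Proof of Theorem 3(B)

Use the lattice instance with
$$
n=1,\qquad m=M-10,\qquad N=\lfloor pm\rfloor,\qquad s=\lfloor\kappa/2000\rfloor .
$$
The hypotheses imply $qs\ge100$, $s\ge\kappa/4000$, $s\le\sqrt m/1400$, $N-s\ge m/4$ and $s/m\le1/(1000\sqrt M)$. Let $A$ be the set of present groups.

*The benchmark.* With probability at least $1-1/400$, we have $|a-N|\le10\sqrt m+1$. Each factor of $\rho_j=\prod_{i<j}(a-i)/(N-i)$ is then within $44/\sqrt m$ of $1$, so $A$ is balanced. A terminal is present with probability at least $1-2^{-10}$. Since $\mathrm{OPT}\le\theta$ always, Lemma 5 gives $\mathbb E\,\mathrm{OPT}(S)\le0.024\,\theta$.

*The scheme.* Expand $\mathbf 1_A=\sum_U\chi_U\mathbf v_U$, where
$$
\mathbf v_U(T)=\mathbf 1[U\subseteq T]\,p^{s-|U|}(pq)^{|U|/2}.
$$
For $0\le j\le s$, the matrix $\Psi_j=\sum_{|U|=j}\mathbf v_U\mathbf v_U^\top$ has nonnegative entries $p^{2s-j}q^j\binom{|T\cap T'|}j$. Its trace is
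$$
\operatorname{tr}\Psi_j=p^s\binom ms\Pr[\mathrm{Bin}(s,q)=j].
$$
Its row sums all equal $p^{2s-j}q^j\binom sj\binom{m-j}{s-j}$. Hence $\|\Psi_j\|_{\rm op}\le(s/m)^j\operatorname{tr}\Psi_j$. We also have
$$
p^s\binom ms\Big/\binom Ns\le\Big(\frac{pm}{N-s}\Big)^s\le e^{4s(s+1)/m}\le2.
$$

Now $\mathbb E\,\mathbf 1_A^\top\Phi\mathbf 1_A=\sum_j\operatorname{tr}(\Phi\Psi_j)$. For $j<qs/2$, use $\Phi\preceq I$ and the Chernoff bound. For the other $j$, use the operator norm bound. This gives
$$
\mathbb EX_A\le2\big(e^{-qs/8}+(s/m)^{qs/2}\operatorname{tr}\Phi\big).
$$
If the size is at most $M^{qs/4}$, the right side is below $10^{-4}$. By Markov's inequality, with probability at least $0.98$ the set $A$ is balanced and $X_A\le1/100$.

Lemma 6 then gives expected risk at least $0.089\,\theta$. This exceeds $\mathbb E\,\mathrm{OPT}(S)+\alpha$. Finally, $qs/4\ge q\kappa/16000$. ∎

### D. General Losses

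#### 1) Supporting lemma

Assumption 1 gives
$$
L(u+h)\le L(u)+\langle\nabla L(u),h\rangle+\|h\|^2,\qquad \|\nabla L(u)\|^2\le4L(u).
$$
Hence $\sqrt{L(u+h)}\le\sqrt{L(u)}+\|h\|$.

Put $\gamma=1/(12\kappa)$. Let $f^T$ minimize
$$
L\Big(\sum_kf_k\Big)+\gamma\sum_k\|f_k\|^2+\gamma\Big\|\sum_kf_k\Big\|^2
$$
over tuples supported on $T$, and let $u^T=\sum_kf_k^T$. Comparison with zero gives
$$
L(u^T)\le L_0,\qquad \sum_k\|f_k^T\|^2+\|u^T\|^2\le L_0/\gamma. \tag{8}
$$

**Lemma 7.** *If $T$ keeps each member of $S$ independently with probability $1-\gamma$, then $\mathbb EL(u^T)\le\mathrm{OPT}(S)+\alpha/2$.*

*Proof.* Take a tuple $f$ that is feasible in Definition 1, and set $f'_k=f_k\mathbf 1[k\in T]/(1-\gamma)$. The sum $\sum_kf'_k$ has mean $\sum_kf_k$ and variance at most $2\gamma B^2$. Its expected risk is therefore at most $L(\sum_kf_k)+2\gamma B^2$. Each of the two penalties has expectation at most $2\gamma B^2$. The total increase is at most $6\gamma B^2=\alpha/2$. ∎

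#### 2) Proof of Theorem 4(A)

With $T$ as in Lemma 7, put $\bar f_k^S=\mathbb E[f_k^T\mid S]$ and $\bar u^S=\sum_k\bar f_k^S$. By convexity,
$$
L(\bar u^S)\le\min\{L_0,\ \mathrm{OPT}(S)+\alpha/2\}.
$$

The set $T$ has independent coordinates with bias $p(1-\gamma)$. Its normalized characters $\chi'_k$ satisfy $\mathbb E[\chi'_k\mid S]=\varrho\chi_k$, where
$$
\varrho^{-2}=1+\frac\gamma{(1-\gamma)q}\ge e^{1/\Lambda},\qquad \Lambda=1+12q\kappa .
$$
So each degree-$j$ coefficient of $\bar f$ is $\varrho^j$ times the corresponding coefficient of $f^T$ in its own basis.

Apply (6) to $\bar f$ with $\varphi(j)=\mathbf 1[j\le D]$, and let $\tilde u=\sum_k\tilde f_k$. Then
$$
\bar u-\tilde u=\sum_{|U|>D}\widehat{\bar u}(U)\chi_U-\sum_{|U|=D+1}\chi_U\sum_{k\in U}\widehat{\bar f_k}(U).
$$
Parseval's identity, Cauchy–Schwarz and (8) give
$$
\mathbb E\|\bar u-\tilde u\|^2\le2(D+1)e^{-(D+1)/\Lambda}L_0/\gamma .
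$$
Since $1/\alpha\le\kappa$, this is at most $\alpha^2/(36L_0)$ for some $D=O(\Lambda\log(2\kappa L_0))$. It follows that
$$
\mathbb EL(\tilde u)\le\mathbb EL(\bar u)+\alpha/3+\alpha^2/36\le\mathbb E\,\mathrm{OPT}(S)+\alpha. \qquad∎
$$

#### 3) Proof of Theorem 4(B)

Draw $T\subseteq[M]$ by omitting each client independently with probability $\gamma$. Fix $R$ with $|R|\le r$, and let $S=[M]\setminus R$.

The set $T$ avoids $R$ with probability at least $\gamma^r$. Given this event, it has the law in Lemma 7. By Markov's inequality, $L(u^T)\le\mathrm{OPT}(S)+\alpha$ then holds with conditional probability at least $\alpha/(4L_0)$.

Draw $\lceil4L_0\alpha^{-1}\gamma^{-r}(r\ln(M+1)+1)\rceil$ independent sets $T$, and let client $k$ embed all the functions $f_k^T$. With positive probability, every $R$ has a suitable $T$. ∎

#### 4) Proof of Theorem 4(C)

By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^r$ with minimum distance at least $r/4$ and size at least $e^{r/8}$.

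For $i\in[r]$ and $c\in\{0,1\}$, client $(i,c)$ holds a sign $\zeta_{i,c}$. One terminal holds signs $(\xi_a)_{a\in\mathcal C}$. All signs are independent and uniform. Local classes contain all functions of the local features, and the label is $y=(\zeta,\xi)$.

Define $v_a(y)\in\mathbb R^{2r+1}$ to have entry $\zeta_{i,c}\mathbf 1[c=a_i]/\sqrt r$ in position $(i,c)$, and last entry $\xi_a$. Set
$$
\ell(u,y)=\operatorname{dist}^2\big(u,\operatorname{conv}\{v_a(y):a\in\mathcal C\}\big).
$$
This satisfies Assumption 1 with $L_0=2$.

Let $S_a$ consist of the terminal and the clients $(i,a_i)$. It misses $r$ clients and can output $v_a$ exactly, so $\mathrm{OPT}(S_a)=0$ when $B^2=2$.

Let $\hat y$ have risk at most $\alpha$ on $S_a$, and let $\hat t$ be its last entry. Let $\Delta$ be the distance from $\hat y$ to the convex hull. Write the nearest point of the hull as a convex combination with weight $1-\pi$ on $v_a$.

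Let $\phi$ be the unit vector with entries $\zeta_{i,1-a_i}/\sqrt r$ in the absent positions and zero elsewhere. Then $\langle v_a,\phi\rangle=0$, while $\langle v_{a'},\phi\rangle\ge1/4$ for $a'\ne a$. Hence $\pi/4\le\langle\hat y,\phi\rangle+\Delta$, and
$$
|\hat t-\xi_a|\le\Delta+2\pi\le9\Delta+8|\langle\hat y,\phi\rangle| .
$$
The predictor is independent of the absent signs, and $\|\hat y\|^2\le(\sqrt2+1)^2\le6$. Therefore
$$
\|\hat t-\xi_a\|\le9\sqrt\alpha+8\sqrt{6/r}\le1/2 .
$$
For an $r$-resilient scheme, this holds for every $a\in\mathcal C$.

In a multi-head scheme, $\mathbb E[\hat t\mid\xi]$ lies in the span of the constants and the terminal's $d_f$ embedding coordinates. Each $\xi_a$ thus has squared projection at least $3/4$ on this span. The $\xi_a$ are orthonormal, so Bessel's inequality gives $d_f+1\ge\frac34|\mathcal C|$.

In a digital scheme, let $\mu$ be the terminal's message. Since $\zeta$ is independent of $(\xi,\mu)$, we have $\|\mathbb E[\xi_a\mid\mu]\|^2\ge3/4$ for every $a$. Pinsker's inequality and the independence of the $\xi_a$ give
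$$
\tfrac34|\mathcal C|\le2\sum_aI(\xi_a;\mu)\le2I(\xi;\mu)\le2w.
$$
In both cases the size is at least $e^{r/8}/4$. ∎

### E. Limitations

The theorems are worst-case statements about representation. They assume exact local optimization under $P$, and we give no generalization or differential privacy guarantee. The constants are large, the hard instances have very many features, and we report no experiments.

The lower bounds require that clients embed without knowing the coalition, as happens after a one-time upload or when failures occur in transit. For $r<\kappa$, Theorem 1 remains valid, but we do not claim that its exponent is tight.
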